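\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}

\title{Operator learning with integral kernels and attention:\\
escaping the curse of parametric complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PCA-Net and related architectures cannot approximate general Lipschitz operators with a number of real parameters that is algebraic in the accuracy. It has been open whether this curse of parametric complexity extends to neural operators with standard activations whose hidden states are functions. We show that in general it does not. ReLU neural operators built from integral kernels, factorized Fourier layers or softmax attention approximate every Lipschitz operator on the unit ball of $C^s([0,1]^n)$, $0<s\le1$, to accuracy $\epsilon$ with $O(\epsilon^{-n/s})$ parameters. The first two architectures require $n\ge2$. The proof is an emulation argument in which $k$ blocks of layers carry out $2^k$ steps of an iteration. It also shows that operators computable in exponential time are approximated by neural operators with polynomially many bits. Two lower bounds complement these results. The doubly exponential weights of the construction are necessary, and the exponent $n/s$ is optimal at this growth of the weights. Low-rank and averaging neural operators do suffer from the curse, at every depth and with unrestricted weights.
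\end{abstract}

\section{Introduction}

Neural operators are parametric models for maps between function spaces. Some of them, such as PCA-Net (Bhattacharya et al., 2021) and DeepONet (Lu et al., 2021), apply an ordinary neural network to finitely many linear measurements of the input. Others keep a function as their hidden state, and alternate pointwise nonlinearities with integral operators. This second family includes the original kernel neural operator (Li et al., 2020), its low-rank variant (Kovachki et al., 2023), the Fourier neural operator (FNO; Li et al., 2021) and its factorized version (Tran et al., 2023), the averaging neural operator (Lanthaler et al., 2025), and continuum transformers (Calvello et al., 2025).

Lanthaler (2023) proved that ReLU PCA-Nets have no algebraic convergence rate on the class of Lipschitz or $C^k$ operators, and called this the \emph{curse of parametric complexity}. The theorem counts real parameters and restricts neither their magnitude nor their precision. Lanthaler and Stuart (2026) obtained exponential lower bounds of the same kind for the first family of architectures. Their bound for the FNO concerns its discretization on a grid. In function space, lower bounds are available when the weights are bounded or when bits are counted (Kovachki et al., 2024a; Lanthaler, 2024). In the other direction, Schwab et al.\ (2023) achieve algebraic rates for Lipschitz operators, using superexpressive activations or nested networks.

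These results have been read as saying that standard architectures need exponentially many parameters for Lipschitz operators (Kovachki et al., 2024b). Recent algebraic bounds accordingly rely on the structure of a particular PDE (e.g.\ Kow et al., 2026; Taniguchi and Sonoda, 2026). However, the proofs without weight restrictions all pass through a finite-dimensional network. To our knowledge, they leave the following question open.
\begin{quote}
\emph{Does the curse of parametric complexity hold for neural operators with standard activations, as they are defined in function space?}
\end{quote}

Our construction resembles the way Lanthaler (2023, Section 3.4.2) avoids the curse for the Navier--Stokes equations, building on Kovachki et al.\ (2021). There the input is encoded, one fixed ReLU network emulating a time step is applied $n_T$ times, and the result is decoded. The iteration has a cost proportional to $n_T$. We show that, if the state is a single real number, integral operators reduce this cost to $\log n_T$. The hidden state can hold the entire \emph{graph} of the one-step map, and a few layers compose this graph with itself. Exponentially long computations then become affordable, including a search through a table of all values of the target operator. Our contributions are as follows.
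\begin{itemize}
\item \textbf{No curse for kernels and attention.} Three standard nonlocal layers give an algebraic rate on the full Lipschitz class (Theorem \ref{thm:upper}). The answer to the question is therefore negative. The curse also fails in mean square for Gaussian inputs (Corollary \ref{cor:gauss}).
\item \textbf{Emulation at logarithmic cost.} A numerical method with $N$ input symbols and running time $T$ is emulated with $O(N+\log T)$ floating-point parameters (Theorem \ref{thm:solver}).
\item \textbf{Lower bounds.} Low-rank neural operators need exponentially many parameters, with no discretization and no restriction on the weights. For the other three types, algebraic size forces doubly exponential weights (Theorem \ref{thm:lower}).
\end{itemize}
We do not settle the case of the ordinary FNO in function space, with all retained modes counted.

Several ingredients are classical. Repeated squaring underlies the lower bounds of Fischer and Rabin (1974) and Davenport and Heintz (1988) in logic, the nested networks of Shen et al.\ (2022), and logarithmic-depth constructions for discrete transformers (Liu et al., 2023; Sanford et al., 2024). We also use the difference coding of Kolmogorov and Tikhomirov (1959), the Cantor encoding of Siegelmann and Sontag (1995), and the storage of a table in one weight (Bartlett et al., 1998). The new observations are that ordinary integral layers perform the squaring with boundedly many parameters, and that low-rank integrals remain within reach of algebraic counting.

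\subsection{Overview}
Section \ref{sec:method} defines the architectures and the operator class. Section \ref{sec:theory} states the results and sketches the arguments, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendices \ref{app:emul}--\ref{app:lower}.

\subsection{Notation}
We fix $\Omega=[0,1]^n$ and $s\in(0,1]$. The maximum norm on $\R^n$ is $|\cdot|_\infty$, distances refer to it, and $\|\cdot\|_\infty$ is the norm of $C(\Omega)$. We write $\sigma(t)=\max(t,0)$ and $\clip(t)=\sigma(t)-\sigma(t-1)$. The $k$-fold iterate of a map $f$ is $f^k$. The target operator is $\Psi^\dagger$ and its approximation is $\Psi$. Constants $c,C>0$ may vary between occurrences, and depend only on $n$ and $s$ unless stated otherwise.

\section{Neural operator methodology}\label{sec:method}

\subsection{Architectures}
A \emph{neural operator} is a map $\Psi:C(\Omega)\to C(\Omega)$ of the form
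\begin{equation}\label{eq:no}
v_0(x)=(x,u(x)),\qquad
v_{\ell+1}=\sigma(A_\ell v_\ell+b_\ell+\cK_\ell v_\ell),\qquad
\Psi(u)=A_Lv_L+b_L,
\end{equation}
with matrices $A_\ell$, constant vectors $b_\ell$ and nonlocal operators $\cK_\ell$, $0\le\ell<L$. We distinguish four types.

\paragraph{Kernel.} With a matrix-valued ReLU network $\kappa$,
\[
\cK v(x)=\int_\Omega\kappa(x,y)v(y)\,dy .
\]

\paragraph{Factorized.} With matrices $B_1,\dots,B_n$,
\[
\cK v(x)=\sum_{j=1}^nB_j\int_0^1v(x)\,dx_j .
\]
This is the factorized spectral convolution of Tran et al.\ (2023), keeping only the zero mode in each direction.

\paragraph{Attention.} With matrices $Q,K,V$,
\[
\cK v(x)=\frac{\int_\Omega e^{\langle Qv(x),Kv(y)\rangle}\,Vv(y)\,dy}{\int_\Omega e^{\langle Qv(x),Kv(y)\rangle}\,dy}.
\]

\paragraph{Low-rank.} With finitely many vector-valued ReLU networks $\varphi_j,\chi_j$,
\[
\cK v(x)=\sum_j\varphi_j(x)\int_\Omega\langle\chi_j(y),v(y)\rangle\,dy .
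\]
Constant $\varphi_j,\chi_j$ give the averaging neural operator.

\medskip
We call the attention type \emph{admissible} for every $n\ge1$, and the kernel and factorized types admissible for $n\ge2$. The number of non-zero parameters, including those of $\kappa,\varphi_j,\chi_j$, is $\size(\Psi)$. Their largest modulus is $B(\Psi)$. Implementations differ in their skip connections and normalization layers; all our statements refer to \eqref{eq:no}.

\subsection{The operator class}\label{sec:class}
Let
\[
\cU=\{u\in C(\Omega):\ \|u\|_\infty\le1,\ |u(x)-u(y)|\le|x-y|_\infty^s\ \text{ for all }x,y\}.
\]
The class $\cC$ consists of all $\Psi^\dagger:\cU\to\cU$ with $\|\Psi^\dagger(u)-\Psi^\dagger(u')\|_\infty\le\|u-u'\|_\infty$. Functionals are included as operators with constant output functions. The error is
\[
\mathrm{err}(\Psi)=\sup_{u\in\cU}\|\Psi^\dagger(u)-\Psi(u)\|_\infty .
\]

Functions in $\cU$ will be coded by words. Let $m$ be a power of two. Divide $\Omega$ into closed cubes $\Omega_1,\dots,\Omega_{m^n}$ of side $1/m$, ordered so that consecutive cubes share a face. Put $N=m+m^n$, and let $h$ be the power of two with $4m^{-s}\le h<8m^{-s}$. A word $w\in\{1,2,3\}^N$ \emph{describes $u$ with tolerance $\tau$} if
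\begin{equation}\label{eq:describe}
\Big|u(x)-h\sum_{i=1}^{m+j}(w_i-2)\Big|\le\tau h
\qquad\text{for all }j\text{ and all }x\in\Omega_j .
\end{equation}
The first $m$ letters bring the sum to its starting level, and the others follow $u$ from cube to cube. Every $u\in\cU$ has a description with tolerance $2$ (Appendix \ref{app:enc}).

\section{Approximation theory}\label{sec:theory}

We first state the emulation result behind the upper bounds. We then apply it to general Lipschitz operators and to numerical methods, and finally turn to lower bounds.

\subsection{Emulation by repeated squaring}

A \emph{program} acts on a fixed number of registers, each holding a function in $C(\Omega)$. Initially they hold $x_1,\dots,x_n$, the input $u$, or zero. Each step writes one of the following into a register:
\begin{enumerate}
\item[(i)] an affine combination of registers, or the positive part of one;
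\item[(ii)] the mean over $\Omega$ of a register;
\item[(iii)] the composition $f\circ a$ of two line registers $f,a$ with values in $[0,1]$.
\end{enumerate}
A \emph{line register} is one whose content was obtained from $x_1$, constants and means by steps (i) and (iii). It holds a function of $x_1$ alone, so (iii) makes sense. The sequence of steps does not depend on $u$, and one register holds the output at the end. The program has \emph{length} $W$ if it has at most $W$ steps and its coefficients are at most $2^{2^W}$ in modulus.

\begin{proposition}[Emulation]\label{prop:emul}
Consider a program of length $W$. For each admissible type there is a neural operator $\Psi$ of width at most $C$ with
\[
W\le\size(\Psi)\le CW,\qquad B(\Psi)\le\exp(\exp(CW)),
\]
whose output is uniformly within $2^{-W}$ of that of the program, for all $u\in\cU$. Here $C$ depends on $n$ and the number of registers. Up to sign, every parameter is a coefficient of the program, an integer at most $192$, or a power $2^e$ with $|e|\le\exp(CW)$. Parameters of the last two kinds do not depend on the values of the coefficients.
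\end{proposition}

\begin{proof}[Sketch of proof]
Only step (iii) needs an argument. With two spatial variables, place $a$ along the first axis and $f$ along the second. A pointwise ReLU network sets $f(x_2)$ to zero outside a thin strip around the curve $x_2=a(x_1)$. Integrating in $x_2$ and rescaling gives approximately $f(a(x_1))$. For attention, the integration variable serves as the second axis. See Appendix \ref{app:emul}.
\end{proof}

In particular, $k$ steps $f\leftarrow f\circ f$ produce $f^{2^k}$ with $O(k)$ parameters.

\subsection{Overcoming the curse for all Lipschitz operators}

\begin{theorem}[Algebraic parametric complexity]\label{thm:upper}
For every admissible type, $\Psi^\dagger\in\cC$ and $\epsilon\in(0,1/2)$, there is a neural operator $\Psi$ of width at most $C$ with
\[
\mathrm{err}(\Psi)\le\epsilon,\qquad
\size(\Psi)\le C\epsilon^{-n/s},\qquad
B(\Psi)\le\exp(\exp(C\,\size(\Psi))).
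\]
Only one parameter of $\Psi$, a bias in $[0,1]$, depends on $\Psi^\dagger$.
\end{theorem}

\begin{proof}[Sketch of proof]
For each of the $3^N$ input words, store an output word in the digits of one number $\theta$. The required entry is reached by applying the digit shift to $\theta$ up to $O(N3^N)$ times, which takes $O(N)$ compositions. Rounding $u$ to a word is discontinuous. We therefore offset the rounding thresholds by the coordinate $x_1$. For every $u$, a continuous rounding rule is then exact for most $x_1$, and averaging gives a uniform error bound. See Appendix \ref{app:upper}.
\end{proof}

After rescaling, the theorem applies to any H\"older bounds on inputs and outputs and to any Lipschitz constant. It also has a version in the mean-square setting in which the curse was first stated.

\begin{corollary}\label{cor:gauss}
Let $\mu$ be a Gaussian measure on $C(\Omega)$ whose samples are almost surely $s$-H\"older. Let $\Psi^\dagger:L^2(\Omega)\to[-1,1]$ be Lipschitz. For every admissible type and $\epsilon\in(0,1/2)$ there is a neural operator with
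\[
\E_{u\sim\mu}\|\Psi^\dagger(u)-\Psi(u)\|_\infty^2\le\epsilon^2,\qquad
\size(\Psi)\le C\big(\epsilon^{-1}\sqrt{\log\epsilon^{-1}}\big)^{n/s}.
\]
Here $C$ also depends on $\mu$ and the Lipschitz constant.
\end{corollary}

The functionals used by Lanthaler (2023, Section 3.2) to rule out every algebraic rate for PCA-Net are bounded and Lipschitz. For such $\mu$, they are thus all approximated at one algebraic rate by the admissible architectures.

\subsection{Emulation of numerical methods in finite precision}

The bias in Theorem \ref{thm:upper} carries exponentially many bits, as metric entropy requires for a general Lipschitz operator (Lanthaler, 2024). If the operator is given by an algorithm, no table is needed.

A \emph{solver} for $\Psi^\dagger:\cU\to\cU$ with running time $T(m)\ge2$ is a Turing machine with the following property, for some fixed $\tau$ and every power of two $m$. Given a word describing $u\in\cU$ with tolerance $2$, it returns within $T(m)$ steps a word describing $\Psi^\dagger(u)$ with tolerance $\tau$.

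\begin{theorem}[Emulation at logarithmic cost]\label{thm:solver}
Suppose that $\Psi^\dagger$ has a solver with running time $T(m)$, and put $W=m^n+\log T(m)$. For each admissible type there is a neural operator with
\[
\mathrm{err}(\Psi)\le Cm^{-s},\qquad\size(\Psi)\le CW .
\]
Each parameter has the form $a2^e$, where the integers $a,e$ have at most $CW$ binary digits. Here $C$ also depends on the solver.
\end{theorem}

Hence a running time exponential in a power of $m$ still gives a neural operator specified by polynomially many bits. This is enough time to search through all $3^N$ words, as one might do for a non-convex minimization over $\cU$. The proof, in Appendix \ref{app:solver}, writes the machine as an iteration of one piecewise linear map of $[0,1]$.

\subsection{Obstacles to efficient approximation}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are a functional $\Psi^\dagger\in\cC$ and constants $c,\epsilon_0>0$ such that the following hold whenever $\mathrm{err}(\Psi)\le\epsilon\le\epsilon_0$.
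\begin{enumerate}
\item[(a)] If $\Psi$ is of low-rank type, then $\size(\Psi)\ge\exp(c\epsilon^{-n/s})$.
\item[(b)] If $\Psi$ is of kernel, factorized or attention type, then
\[
\size(\Psi)\,\log(3+B(\Psi))\ge\exp(c\epsilon^{-n/s}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
As in Lanthaler (2023), we restrict to finite-dimensional families of inputs and let the dimension grow. The hidden integrals prevent a direct use of bounds for ordinary networks. For piecewise affine inputs, however, the hidden states of a low-rank operator stay piecewise affine. Each integral is then a sum of integrals over polytopes, and is a piecewise rational function of the parameters. Its degree may be exponential in the size, but only the logarithm of the degree enters a count of sign patterns. This gives (a). Part (b) is a covering argument of the kind used by Kovachki et al.\ (2024a) and Lanthaler (2024). See Appendix \ref{app:lower}.
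\end{proof}

\begin{remark}
For $n\ge2$, parametrizing the kernel by one network $\kappa(x,y)$ is thus exponentially more efficient than parametrizing it by products $\varphi_j(x)\chi_j(y)^\top$. Moreover, if $B(\Psi)\le\exp(\exp(C\,\size(\Psi)))$, part (b) gives $\size(\Psi)\ge c\epsilon^{-n/s}$. Theorem \ref{thm:upper} is therefore optimal up to constants at this growth of the weights. We do not prove optimality for still larger weights.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Whether a ReLU neural operator suffers from the curse of parametric complexity depends on its nonlocal layer. Low-rank kernels, including the average over the whole domain, lead to exponential complexity. Averages along coordinate lines, general network kernels and attention lead to algebraic complexity, because they compose a hidden function with itself at bounded cost.

These are statements about expressivity. Our constructions use doubly exponential weights and doubly exponentially thin strips, and no practical grid resolves them. They show that a lower bound for these architectures must account for magnitude, precision or resolution. Theorem \ref{thm:solver} also shows that a polynomial bound on their size, even in floating-point bits, follows from mere computability in exponential time.

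The ordinary FNO with unrestricted weights remains open. Its layers have finite rank, but its hidden states are not piecewise affine, so the integrals are not piecewise rational in the parameters. It would also be of interest to remove the restriction on the weights from the optimality statement.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\item K. Bhattacharya, B. Hosseini, N. Kovachki, A. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.} 7, 2021.
\item E. Calvello, N. Kovachki, M. Levine, A. Stuart. Continuum attention for neural operators. \emph{JMLR}, 2025.
\item J. Davenport, J. Heintz. Real quantifier elimination is doubly exponential. \emph{J. Symbolic Comput.} 5, 1988.
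\item M. Fischer, M. Rabin. Super-exponential complexity of Presburger arithmetic. \emph{SIAM-AMS Proc.} 7, 1974.
\item P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\item A. Kolmogorov, V. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\item N. Kovachki, S. Lanthaler, S. Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{JMLR} 22, 2021.
\item N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. \emph{JMLR} 24, 2023.
\item N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024a.
\item N. Kovachki, S. Lanthaler, A. Stuart. Operator learning: algorithms and analysis. arXiv:2402.15715, 2024b.
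\item P.-Y. Kow, A. Aspri, E. Francini, J.-N. Wang. Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map. arXiv:2610.35404, 2026.
\item S. Lanthaler. Operator learning with PCA-Net: upper and lower complexity bounds. \emph{JMLR} 24, 2023.
\item S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.
\item S. Lanthaler, Z. Li, A. Stuart. Nonlocality and nonlinearity implies universality in operator learning. \emph{Constr. Approx.}, 2025.
\item S. Lanthaler, A. Stuart. The parametric complexity of operator learning. \emph{IMA J. Numer. Anal.}, 2026; arXiv:2306.15924.
\item Z. Li et al. Neural operator: graph kernel network for partial differential equations. arXiv:2003.03485, 2020.
\item Z. Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\item B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. \emph{ICLR}, 2023.
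\item L. Lu, P. Jin, G. Pang, Z. Zhang, G. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.} 3, 2021.
\item C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.
\item C. Schwab, A. Stein, J. Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.
\item Z. Shen, H. Yang, S. Zhang. Neural network architecture beyond width and depth. \emph{NeurIPS}, 2022.
\item H. Siegelmann, E. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.
\item K. Taniguchi, S. Sonoda. Generalization error bounds for Picard-type operator learning in nonlinear parabolic PDEs. arXiv:2605.10277, 2026.
\item A. Tran, A. Mathews, L. Xie, C. S. Ong. Factorized Fourier neural operators. \emph{ICLR}, 2023.
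\item H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{list}}

\appendix

\section{Proof of Proposition \ref{prop:emul}}\label{app:emul}

We first emulate a single composition, allowing for errors in its arguments.

\begin{lemma}\label{lem:comp}
Let $\eta\le1/4$ be a power of two. For each admissible type there is a block of layers of size at most $C$, with parameters bounded by $C\eta^{-2}$, with the following property. Let $f,a:[0,1]\to[0,1]$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$. Let $\tilde f,\tilde a$ be continuous functions of $x_1$ that are uniformly within $\delta$ of $f,a$. From these, the block computes a continuous function of $x_1$ that is uniformly within $C\Lambda^2(\delta+\eta)$ of $f\circ a$.
\end{lemma}

\begin{proof}
The block first applies $\clip$, so we may assume that $\tilde f,\tilde a$ take values in $[0,1]$.

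\textbf{Factorized type.} For $\alpha\in[0,1]$ let $J(\alpha)=[\alpha-\eta\alpha,\ \alpha-\eta\alpha+\eta]$. This subinterval of $[0,1]$ has length $\eta$ and contains $\alpha$. The function
\[
G(p,y,\alpha)=\eta^{-1}\sigma\big(p-\eta^{-2}\dist(y,J(\alpha))\big)
\]
is a ReLU network of bounded size. For $p\in[0,1]$ it equals $p/\eta$ when $y\in J(\alpha)$, lies in $[0,1/\eta]$, and vanishes when $\dist(y,J(\alpha))\ge\eta^2$. Hence, for continuous $g:[0,1]\to[0,1]$,
\begin{equation}\label{eq:window}
\Big|\int_0^1G(g(y),y,\alpha)\,dy-f(\alpha)\Big|\le\|g-f\|_\infty+\Lambda\eta+2\eta .
\end{equation}
The block computes
\[
g_1(x_2)=\clip\int_0^1G(\tilde f(x_1),x_1,x_2)\,dx_1,\qquad
g_2(x_1)=\int_0^1G(g_1(x_2),x_2,\tilde a(x_1))\,dx_2 .
\]
Both integrals are factorized layers. By two applications of \eqref{eq:window}, $g_2$ is within $\delta+6\Lambda\eta$ of $f\circ\tilde a$, which is within $\Lambda\delta$ of $f\circ a$.

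\textbf{Kernel type.} Use instead
\begin{align*}
g_1(x_2)&=\clip\int_\Omega G(1,y_2,x_2)\,G(\tilde f(y_1),y_1,y_2)\,dy,\\
g_2(x_1)&=\int_\Omega G(1,y_1,x_1)\,G(g_1(y_2),y_2,\tilde a(y_1))\,dy .
\end{align*}
In each line the first factor is the kernel and the second is a channel of the hidden state. The weight $G(1,\cdot,\alpha)$ is non-negative, has mass in $[1,1+2\eta]$, and is supported within $2\eta$ of $\alpha$. In the first line, integrate in $y_1$ using \eqref{eq:window} and then in $y_2$. This gives $\|g_1-f\|_\infty\le C(\delta+\Lambda\eta)$. In the second line, the integral in $y_2$ is within $C\Lambda(\delta+\eta)$ of $f(a(y_1))$. Since $f\circ a$ is $\Lambda^2$-Lipschitz, integration in $y_1$ gives the claim.

\textbf{Attention type.} We first produce an approximate square. The even analytic function
\[
F(q)=\frac{\int_0^1|y-\frac12|\,e^{q(y-1/2)}\,dy}{\int_0^1e^{q(y-1/2)}\,dy}
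=\frac{\frac14+\frac{q^2}{64}+O(q^4)}{1+\frac{q^2}{24}+O(q^4)}
=\frac14+\frac{q^2}{192}+O(q^4)
\]
is evaluated at $q=\eta x_1$ by one attention layer. We obtain a channel
\[
p(x_1)=192\,\eta^{-2}\big(F(\eta x_1)-\tfrac14\big)=x_1^2+O(\eta^2).
\]
A second attention layer has query $\eta^{-2}(2\tilde a(x_1),-1)$, key $(y_1,p(y_1))$ and value $\tilde f(y_1)$. Its exponent is
\[
-\eta^{-2}(y_1-\tilde a(x_1))^2+\eta^{-2}\tilde a(x_1)^2+O(1),
\]
and the middle term cancels in the normalization. For $\alpha\in[0,1]$,
\[
\int_0^1|y-\alpha|e^{-(y-\alpha)^2/\eta^2}dy\le\eta^2,\qquad
\int_0^1e^{-(y-\alpha)^2/\eta^2}dy\ge\eta/e .
\]
The mean of $|y_1-\tilde a(x_1)|$ under the attention weights is therefore at most $C\eta$. The output is within $\delta+C\Lambda\eta$ of $f\circ\tilde a$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:emul}]
Carry each register $r$ as the two channels $\sigma(r),\sigma(-r)$. Steps (i) are exact. So are steps (ii): use the kernel $1$, or $n$ successive one-dimensional integrals, or attention with $Q=0$. For steps (iii) use Lemma \ref{lem:comp}. The approximations of line registers then remain functions of $x_1$ alone. Each step costs at most $C$ parameters, and identity layers can be added to ensure $\size(\Psi)\ge W$.

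Consider the Lipschitz constants of the line registers in the exact program. Step (i) multiplies their maximum by at most $C2^{2^W}$, step (ii) creates a constant function, and step (iii) multiplies two of them. They are therefore all at most
\[
\Lambda=\big(C2^{2^W}\big)^{2^W}\le\exp(\exp(CW)).
\]
If $\delta_k$ is the largest error in a register after $k$ steps, then $\delta_0=0$ and $\delta_{k+1}\le C\Lambda^2(\delta_k+\eta)$. Thus $\delta_W\le W(C\Lambda^2)^W\eta$. This is at most $2^{-W}$ for a power of two $\eta\ge\exp(-\exp(CW))$ that does not depend on the coefficients.

Finally, perform each multiplication by a constant and each addition inside the blocks in its own layer. This changes the size by a bounded factor and gives the stated form of the parameters.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

We use the notation of Section \ref{sec:class}, and write $t=x_1$. Both theorems use a program made of an encoder, a core and a decoder. The core processes each letter as soon as the encoder produces it, so the number of registers is bounded in terms of $n$.

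\subsection{The encoder}\label{app:enc}
Let $\xi_j$ be the centre of $\Omega_j$. The function $r_j(x)=\dist(x,\Omega_j)=\sigma(|x-\xi_j|_\infty-\frac1{2m})$ takes $O(1)$ steps to compute, and so does
\[
\bar u_j=m^n\int_\Omega\sigma\big(u+1-C_1m^2r_j\big)\,dx-1 .
\]
On $\Omega_j$ the integrand is $u+1$. Elsewhere it lies in $[0,2]$, and it vanishes where $r_j\ge2/(C_1m^2)$. If $C_1$ is a large enough power of two, $\bar u_j$ is therefore within $1/m$ of the mean of $u$ over $\Omega_j$. Consequently
\begin{equation}\label{eq:cell}
|\bar u_j-u(x)|\le2m^{-s}\le h/2\quad(x\in\Omega_j),\qquad|\bar u_j|\le2 .
\end{equation}

Put $\alpha_i=(i/m)\bar u_1$ for $0\le i\le m$, and $\alpha_{m+j}=\bar u_j$. Consecutive cubes intersect, so \eqref{eq:cell} gives $|\alpha_i-\alpha_{i-1}|\le h$ for $1\le i\le N$. For $t\in[0,1)$ define
\[
q_i=\lfloor\alpha_i/h+t\rfloor,\qquad w_i=q_i-q_{i-1}+2\in\{1,2,3\}.
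\]
We have $q_0=0$ and $|hq_i-\alpha_i|\le h$. Hence the word $w=w(u,t)$ describes $u$ with tolerance $2$.

Let $\vartheta$ be the largest power of two not exceeding $\min(1/2,h/N)$. Call $t\in[0,1)$ \emph{good} if the fractional part of $\alpha_i/h+t$ is at most $1-\vartheta$ for all $1\le i\le N$. For every $u$, the remaining $t$ have measure at most $h$. The program starts from $q_0=0$ and computes
\[
y_i=\alpha_i/h+t-q_{i-1},\qquad
w_i=1+\clip\Big(1+\frac{y_i}\vartheta\Big)+\clip\Big(1+\frac{y_i-1}\vartheta\Big),\qquad
q_i=q_{i-1}+w_i-2 .
\]
For good $t$ this agrees with the definition above. Indeed, by induction $y_i$ lies in $[-1,2)$ and outside $(-\vartheta,0)\cup(1-\vartheta,1)$, so the formula returns $\lfloor y_i\rfloor+2$. The letters are thus produced in line registers, at $O(1)$ steps each.

\subsection{Words as numbers, and the decoder}
Let $b\ge8$ be a power of two. A word $c$ over the alphabet $\{0,\dots,b/2-1\}$, extended by zeros, has the code
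\[
\langle c\rangle=\sum_{i\ge1}2c_ib^{-i}\in[0,1].
\]
The first $k$ letters contribute an even multiple of $b^{-k}$ that determines them. The remaining letters contribute less than $b^{-k}$. Codes with different prefixes of length $k$ therefore lie in disjoint intervals separated by gaps of length at least $b^{-k}$. It follows that any integer-valued function of this prefix agrees on codes with a continuous piecewise linear function having $O(b^k)$ pieces and dyadic coefficients. Let $H$ be such a function for the first letter, and put
\[
S(z)=\clip(bz-2H(z)).
\]
Then $S:[0,1]\to[0,1]$ deletes the first letter of a coded word.

\begin{lemma}\label{lem:dec}
Suppose that, for every good $t$, a line register $z(t)$ holds the code of a word whose first $N$ letters describe $g\in\cU$ with tolerance $\tau$. Then $O(bN)$ further steps compute a function uniformly within $(\tau+3)h$ of $g$.
\end{lemma}

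\begin{proof}
Start from $p=0$ and repeat $p\leftarrow p+h(H(z)-2)$, $z\leftarrow S(z)$. After $m+j$ repetitions, let $\beta_j$ be the mean of $\max(-1,\min(1,p))$. Using \eqref{eq:describe} for good $t$ and $|g|\le1$ for the others, we obtain $|\beta_j-g|\le(\tau+2)h$ on $\Omega_j$. The output is the running maximum
\[
o(x)=\max_j\big(\beta_j-2m\,r_j(x)\big).
\]
A cube containing $x$ gives $o(x)\ge g(x)-(\tau+2)h$. A cube with $r_j(x)\ge1/m$ contributes at most $-1\le g(x)$. Any other cube contributes at most $g(x)+m^{-s}+(\tau+2)h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1: (The table)} If $w\in\{1,2,3\}^N$ describes some function in $\cU$ with tolerance $2$, choose one such function $u_w$. Let $\Gamma(w)$ describe $\Psi^\dagger(u_w)$ with tolerance $2$. For other $w$, choose $\Gamma(w)\in\{1,2,3\}^N$ arbitrarily. If $w$ also describes $u\in\cU$ with tolerance $2$, then $\|u-u_w\|_\infty\le4h$. Hence $\Gamma(w)$ describes $\Psi^\dagger(u)$ with tolerance $6$.

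Let $P$ be the smallest power of two with $P\ge N$. Pad each $\Gamma(w)$ with zeros to length $P$, and concatenate these blocks in the order of
\[
\iota(w)=\sum_{i=1}^N(w_i-1)3^{i-1}\in\{0,\dots,3^N-1\}.
\]
Let $\theta$ be the code of the result, with $b=8$. Then $S^{P\iota(w)}(\theta)$ codes a word beginning with $\Gamma(w)$.

\textbf{Step 2: (The core)} Compute the line register $S(x_1)$, and square it $\log_2P$ times to obtain $f_1=S^P$. Put $z_0=\theta$. When the letter $w_i$ arrives, compute
\[
z_i=\clip\sum_{k=0}^2\sigma\big(f_i^k\circ z_{i-1}-|w_i-1-k|\big),\qquad
f_{i+1}=f_i\circ f_i\circ f_i .
\]
This takes $O(1)$ steps, and all composed registers have values in $[0,1]$. We have $f_i=S^{P3^{i-1}}$. For good $t$, all terms with $k\ne w_i-1$ vanish, so $z_i(t)=f_i^{\,w_i-1}(z_{i-1}(t))$. Therefore $z_N(t)=S^{P\iota(w(u,t))}(\theta)$ for good $t$.

\textbf{Step 3: (Conclusion)} Lemma \ref{lem:dec} gives an output within $9h$ of $\Psi^\dagger(u)$ for every $u\in\cU$. The program has $O(N)$ steps, and its coefficients are bounded by a polynomial in $N$. It thus has length $W$ for some $N\le W\le CN$, and $2^{-W}\le1/m\le h$. Proposition \ref{prop:emul} yields $\mathrm{err}(\Psi)\le10h\le80m^{-s}$. Take the least power of two $m$ with $80m^{-s}\le\epsilon$, so that $N\le C\epsilon^{-n/s}$. The target enters only through the constant $\theta\ge0$, which needs a single bias. \qed

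\subsection{Proof of Corollary \ref{cor:gauss}}
By Fernique's theorem, the H\"older norm of $u\sim\mu$ has a Gaussian tail. Hence $\mu(u\notin R\,\cU)\le\epsilon^2/8$ for some $1\le R\le C\sqrt{\log\epsilon^{-1}}$. Let $\lambda\ge1$ be a Lipschitz constant of $\Psi^\dagger$. The functional $u\mapsto\Psi^\dagger(Ru)/(\lambda R)$ belongs to $\cC$. Approximate it to accuracy $\epsilon/(2\lambda R)$ by Theorem \ref{thm:upper}, undo both scalings, and truncate the output to $[-1,1]$. The error is at most $\epsilon/2$ on $R\,\cU$ and at most $2$ elsewhere. Its mean square is at most $\epsilon^2/4+\epsilon^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:solver}}\label{app:solver}

\textbf{Step 1: (Normal form)} Replace the solver by a one-tape machine, with running time $T'\le(T(m)+N)^C$. Number the tape cells from $0$, and place the input in cells $3,\dots,N+2$. We may assume that the head starts in cell $2$ and never moves further left. We may also assume that the machine ends with the output in place of the input and the head in cell $2$, and then keeps its configuration.

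Merge the state of the head with the letter beneath it. A configuration is then a word over $\{0,\dots,b/2-1\}$, for a fixed power of two $b$. The letter $0$ is the blank, and $1,2,3$ keep their meaning. One step of the machine replaces each letter by a fixed function $\rho$ of its left neighbour, itself and its right neighbour, with $\rho(0,0,0)=0$. Let $P$ be the smallest power of two with $P\ge T'+N+6$. Restrict configurations to cells $0,\dots,P-1$. The first two and the last two of these cells are always blank.

\textbf{Step 2: (A scalar iteration)} Let $c_0,\dots,c_{P-1}$ be the initial configuration. Put $c_P=0$ and
\[
c_{i+P}=\rho(c_{i-1},c_i,c_{i+1}),\qquad i\ge1 .
\]
By induction on $k$, the block $c_{kP},\dots,c_{kP+P-1}$ is the configuration at time $k$. For interior cells this is the rule of the machine, and at either end the recursion sees three blanks. In particular, block $P$ is the final configuration.

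Let $H_\rho$ be a piecewise linear function that evaluates $\rho$ on the first three letters of a coded word. The map
\[
\phi(z)=\clip\big(S(z)+2b^{-P-1}H_\rho(z)\big)
\]
sends the code of $c_k\cdots c_{k+P}$ to the code of $c_{k+1}\cdots c_{k+P+1}$. The line register $\phi(x_1)$ takes $O(b^3)$ steps to compute.

\textbf{Step 3: (The core)} The initial code is $z=2c_2b^{-3}+\sum_{i=1}^N2w_ib^{-i-3}$. It is accumulated as the encoder produces the letters. Form $\phi^{P^2}$ by $2\log_2P$ squarings, and then compute $S^3\circ\phi^{P^2}\circ z$. For good $t$, this codes a word beginning with the output of the solver on $w(u,t)$. Lemma \ref{lem:dec} gives the error $(\tau+3)h$.

The program has length $O(N+\log P)=O(W)$. Its coefficients are dyadic, with mantissas and exponents of $O(W)$ digits. Proposition \ref{prop:emul} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

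Write $\bar\Psi(u)=\int_\Omega\Psi(u)\,dx$. We count the sign vectors that $\bar\Psi$ can produce on a finite set of inputs.

A unit whose incoming parameters all vanish is zero and can be deleted. If a whole layer vanishes, the layers before it can be discarded. After these reductions, an operator of size at most $W$ has at most $W$ non-zero hidden units, counting those of $\kappa,\varphi_j,\chi_j$, and $O(W)$ layers. Each non-zero parameter is located by boundedly many indices of size $O(W)$. Operators of size at most $W$ thus fall into at most $\exp(CW\log(2W))$ \emph{families}, each parametrized by $\theta\in\R^W$.

\subsection{Counting for low-rank operators}

We use the following consequence of the theorem of Warren (1968); see Goldberg and Jerrum (1995). Any $J\ge1$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables produce at most $(8eJ\Delta)^W$ sign vectors in $\{-1,0,1\}^J$.

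Fix a low-rank family. Enumerate its integrals $\int_\Omega\langle\chi_j,v_\ell\rangle\,dy$ layer by layer, and append $\bar\Psi(u)$. This gives scalars $I_1,\dots,I_r$ with $r\le W+1$. For fixed $u$, the integrand of $I_k$ is determined by
\[
p=(\theta,I_1,\dots,I_{k-1}).
\]
In the next lemma, the entries of $p$ are treated as independent variables. A rational function has degree at most $\Delta$ if its numerator and denominator do.

\begin{lemma}\label{lem:rational}
Suppose that $\Omega$ is divided into $D$ convex polytopes with at most $2n$ facets each, and that $u$ is affine on each of them. Put $Z=(2^WD)^C$, with $C$ sufficiently large. There are at most $Z$ polynomials in $p$, of degree at most $Z$, with the following property. On each set where their signs are fixed, $I_k$ is a fixed rational function of $p$ of degree at most $Z$, whose denominator does not vanish there.
\end{lemma}

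\begin{proof}
Fix a polytope, and declare each ReLU unit entering the integrand to be active or inactive. Every pre-activation then becomes an affine function of $x$, because the nonlocal terms are scalar multiples of the $\varphi_j(x)$. Its coefficients are polynomials in $p$ of degree at most $CW$. The integrand becomes a polynomial of degree at most two in $x$, with coefficients of the same kind.

Let $\cH$ be the list of all these affine functions, over all polytopes and all activation states, together with the equations of the facets. Then $|\cH|\le CDW2^W$. For each $p$, the signs of the members of $\cH$ cut $\Omega$ into convex polyhedral cells. A vertex is a point of $\Omega$ at which $n$ members with independent linear parts vanish. By Cramer's rule, its coordinates are rational in $p$ of degree at most $CW$.

Take the following test polynomials:
\begin{itemize}
\item the determinant of the linear parts of each $n$-tuple from $\cH$;
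\item the numerator of the value of each member of $\cH$ at the point defined by each $n$-tuple;
\item the numerator of the signed volume of the simplex spanned by any $n+1$ such points.
\end{itemize}
The denominators in the last two items are products of determinants from the first. There are at most $C|\cH|^{n(n+1)}$ test polynomials, of degree at most $CW$.

Fix their signs. This determines which tuples define vertices in $\Omega$, and the sign of each member of $\cH$ at each vertex. Two vertices coincide exactly when these signs agree. A set of vertices lies in a common closed cell exactly when no member of $\cH$ takes both strict signs on it, as one sees by considering its barycentre. Hence the cells, their faces and the signs of $\cH$ on them are combinatorially fixed. On each full-dimensional cell, the true activation state can be read from these signs layer by layer. The formula for the integrand there is therefore fixed as well.

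Triangulate each cell without new vertices, by coning recursively from the first vertex of each face in a fixed order of the tuples. This uses only the combinatorial data. The orientations of the simplices are fixed by the third set of tests. The integral of a quadratic polynomial over a simplex is the volume times a polynomial of bounded degree in the vertices and the coefficients. Thus $I_k$ is a fixed sum of at most $|\cH|^{n(n+1)}$ rational functions of degree at most $CW$, with non-vanishing denominators. Bringing them to a common denominator proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
Let $u_1,\dots,u_M$, $M\ge2$, satisfy the hypothesis of Lemma \ref{lem:rational} with $D\le2nM$. Low-rank operators of size at most $W$ produce at most $\exp(CW^4\log M)$ sign vectors of $(\bar\Psi(u_i))_{i\le M}$.
\end{lemma}

\begin{proof}
Fix a family. We refine a partition of $\R^W$ in $r$ rounds. After round $k$, on each part and for each input, $I_1,\dots,I_k$ will be fixed rational functions of $\theta$. Their degrees will be at most $\Delta_k$, where $\Delta_0=1$, and their denominators will not vanish on that part.

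In round $k$, substitute the expressions for $I_1,\dots,I_{k-1}$ into the tests of Lemma \ref{lem:rational}, for all $M$ inputs. The resulting numerators and denominators are at most $2MZ$ polynomials in $\theta$, of degree at most $CWZ\Delta_{k-1}$. Split each part according to their signs. On the new parts the assertion holds with $\Delta_k=CWZ\Delta_{k-1}$. In particular, $\Delta_k\le Z^{CW}$ throughout. One further splitting fixes the signs of the $M$ values of $I_r$.

By Warren's bound, each splitting multiplies the number of parts by at most $(MZ^{CW})^W$. The logarithm of the final number is at most
\[
CW^2(\log M+W\log Z)\le CW^4\log M,
\]
because $\log Z\le C(W+\log M)$. Summing over the families preserves this bound.
\end{proof}

\subsection{Counting for bounded weights}

\begin{lemma}\label{lem:cover}
Let $B\ge3$, $0<\delta<1$ and $u_1,\dots,u_M\in\cU$. Consider operators of kernel, factorized or attention type with $\size(\Psi)\le W$, $B(\Psi)\le B$ and $\min_i|\bar\Psi(u_i)|\ge\delta$. They produce at most $\exp(CW^4\log(BW/\delta))$ sign vectors of $(\bar\Psi(u_i))_{i\le M}$.
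\end{lemma}

\begin{proof}
Fix a family, and let $\theta\in[-B,B]^W$. The kernel networks and their Lipschitz constants in $\theta$ are bounded by $(BW)^{CW}$. An attention layer returns an average of its values. Hence all hidden states are bounded by $Y=(BW)^{CW^2}$.

If the exponent of an attention layer changes uniformly by at most $\gamma$, its output changes by at most $2\gamma$ times the supremum of its values. This follows by differentiating along the segment between the two exponents. Consequently every layer, of any of the three types, is $Y^C$-Lipschitz in its parameters and its incoming state. So $\theta\mapsto\bar\Psi(u)$ is $(BW)^{CW^3}$-Lipschitz, uniformly in $u\in\cU$.

Cover $[-B,B]^W$ by cubes of side $\delta(BW)^{-CW^3}$. All operators under consideration with parameters in one cube have the same sign vector. Counting cubes and families gives the claim.
\end{proof}

\subsection{Construction of the functional}

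For a power of two $m$ and $\omega\in\{-1,1\}^{m^n}$, put
\[
u_{m,\omega}(x)=\frac{m^{-s}}2\sum_{j=1}^{m^n}\omega_j\,\sigma\big(1-2m|x-\xi_j|_\infty\big).
\]
This function is affine on each of $2nm^n$ pyramids. It belongs to $\cU$, since
\[
|u_{m,\omega}(x)-u_{m,\omega}(y)|\le\min\big(m^{1-s}|x-y|_\infty,\ m^{-s}\big)\le|x-y|_\infty^s .
\]
Put $c_0=(1-2^{-s})/4$. Distinct functions at the same level $m$ have distance $m^{-s}$. Functions at levels $m<m'$ have distance at least $2c_0m^{-s}$, by comparing their norms.

There are $M=2^{m^n}$ functions at level $m$. Apply Lemmas \ref{lem:count} and \ref{lem:cover} to them, with
\[
W=\lfloor M^{1/8}\rfloor,\qquad\log B=M^{1/8},\qquad\delta=c_0m^{-s}/2 .
\]
Together the lemmas account for at most $\exp(CM^{5/8})$ sign vectors. For all large $m$ this is less than $2^M$. We can therefore choose a vector $(\varsigma_{m,\omega})_\omega\in\{-1,1\}^M$ that is not among them. For these $m$, define
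\[
\Psi^\dagger(u_{m,\omega})=c_0m^{-s}\varsigma_{m,\omega}.
\]
By the distance bounds, this is $1$-Lipschitz on the union of all levels. Extend it to $\cU$ by McShane's formula $u\mapsto\inf_{m,\omega}\big(\Psi^\dagger(u_{m,\omega})+\|u-u_{m,\omega}\|_\infty\big)$, and truncate to $[-1,1]$. This gives a single functional $\Psi^\dagger\in\cC$.

Let $\epsilon$ be small and $\mathrm{err}(\Psi)\le\epsilon$. Take the largest power of two $m$ with $c_0m^{-s}\ge2\epsilon$. Then each $\bar\Psi(u_{m,\omega})$ has sign $\varsigma_{m,\omega}$ and modulus at least $\delta$. If $\Psi$ is of low-rank type, the choice of the signs forces $\size(\Psi)>M^{1/8}$. For the other three types it forces $\size(\Psi)>M^{1/8}$ or $\log B(\Psi)>M^{1/8}$. Since $m\ge c\epsilon^{-1/s}$, we have $M^{1/8}\ge\exp(c\epsilon^{-n/s})$, and both (a) and (b) follow. \qed

\end{document}
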